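# Speed-limited neurodynamic models for inverse quasi-variational inequality problems under nonvanishing disturbances: Sharp threshold and optimal settling-time exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how large a persistent disturbance a neurodynamic model for an inverse quasi-variational inequality (IQVI) problem can reject exactly, and how long this takes. The model moves with speed at most $U$ and observes only the exact projection residual. The disturbance has norm at most $D$ and need not vanish at the solution. The residual is assumed monotone, Lipschitz continuous, and strongly monotone at the solution, with condition number $\kappa$. In dimension at least two, models that multiply the residual by a scalar gain can fail once $D\ge U/\kappa$. We construct a model with $O(\log\kappa)$ auxiliary vectors that reaches the solution in finite time and stays there for any fixed ratio $q=D/U\in(0,1)$. No model can do this for $q\ge1$. From distance $R$, the settling time is at most
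$$\frac RU\,\kappa^{\frac{1-\sqrt{1-q^2}}2+o(1)}\qquad(\kappa\to\infty)$$
in every dimension. This exponent is optimal among all deterministic models, with arbitrary memory, once the dimension is at least a constant multiple of $\sqrt\kappa$. With a state-dependent speed, the model converges within a predefined time from every initial state.

**Keywords:** finite-time stability; predefined-time stability; nonvanishing disturbance; time-varying coefficients; lower bound; inverse quasi-variational inequality

**Mathematics Subject Classification:** 47H05, 47J20, 93B12, 93D40

## 1. Introduction

We work in $\mathbb R^k$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Gamma:\mathbb R^k\to\mathbb R^k$, and let $\Phi$ assign a nonempty closed convex set to each point. The inverse quasi-variational inequality (IQVI) problem asks for $w^*$ with
$$\Gamma(w^*)\in\Phi(w^*),\qquad\langle w^*,v-\Gamma(w^*)\rangle\ge0\quad\forall v\in\Phi(w^*).\tag{1.1}$$
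A constant $\Phi$ gives the inverse variational inequality. For any $\eta>0$, the solutions of (1.1) are the zeros of the residual
$$\Pi(w)=\Gamma(w)-\mathcal P_{\Phi(w)}(\Gamma(w)-\eta w),\tag{1.2}$$
where $\mathcal P$ denotes metric projection.

The model $\dot w=-\sigma\Pi(w)$ was studied in [1] for constant $\Phi$ and in [2] for (1.1). State-dependent gains lead to finite-time (FT), fixed-time and predefined-time (PdT) convergence [3, 4], and second-order versions are also available [5]. Xie, Khan, Ahmad and Cai [6] introduced time-varying coefficients for (1.1) and considered disturbances bounded by a multiple of $\|w-w^*\|$. They left bounded nonvanishing disturbances for future work [6, Remark 5.1].

If speed is free, a large enough multiple of $-\Pi/\|\Pi\|$ overpowers any bounded disturbance and meets any deadline. The substantial question is what can be guaranteed at a given speed. We therefore study
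$$\dot w=u+\mathcal D(t,w),\qquad y=\Pi(w),\qquad\|u\|\le U,\quad\|\mathcal D\|\le D.\tag{1.3}$$
As in [6], the command $u$ is computed from the residual $y$. System (1.3) also describes a solver that knows its own position and tracks a rigidly drifting problem (Section 6).

We assume that $\Pi$ is monotone, $L$-Lipschitz, and $\zeta$-strongly monotone at $w^*$. The standing assumption of [6] implies these properties. Put
$$\kappa=\frac L\zeta,\qquad\vartheta(q)=\frac{1-\sqrt{1-q^2}}2 .$$

### Main contributions

(1) Exact rejection in finite time is possible if and only if $D<U$ (Proposition 2.1 and Theorem 3.1). For scalar gains and $k\ge2$, the threshold is $D<U/\kappa$, however the gain varies.

(2) For $D=qU$ with $0<q<1$ and any $\varepsilon>0$, an explicit model settles from distance $R$ within time $O(\kappa^{\vartheta(q)+\varepsilon}R/U)$. It uses $O(1+\log\kappa)$ auxiliary vectors and no derivatives of $\Pi$. The constants depend only on $q$ and $\varepsilon$ (Theorem 3.1).

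(3) When $k$ is at least a constant multiple of $\sqrt\kappa$, every deterministic model needs time $\Omega(\kappa^{\vartheta(q)-\varepsilon}R/U)$ in the worst case, even for gradients of convex functions (Theorem 5.1).

(4) If the speed may grow with the state, the model is globally PdT stable under nonvanishing disturbances (Theorem 4.1).

For example, a disturbance equal to 60% of the available speed costs a factor $\kappa^{1/10+o(1)}$ in settling time, and one equal to 80% costs $\kappa^{1/5+o(1)}$.

The closest earlier work is unit-vector sliding mode control [7–9]. For an uncertain nonsymmetric input matrix, its sufficient conditions require the control to exceed the disturbance by a factor that depends on the matrix. Integral sliding modes [10] would cancel $\mathcal D$ if $w$ itself were measured, but that measurement is absent from (1.3). Path lengths without disturbances have been studied for gradient flows [11] and for nested convex body chasing [12]. Pursuit of an imprecisely located target is considered in [13]. Thresholds of order $1/\kappa$ and $1/\sqrt\kappa$ for particular methods under relative evaluation errors, which vanish at the solution, appear in [14]. To our knowledge, neither the threshold $D<U$ for this class nor the exponent $\vartheta$ has appeared in the literature.

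Several ingredients are borrowed. Our model approximates the regularized Newton flow of Attouch and Svaiter [15] through a filter of the type introduced by Oustaloup et al. [16]. Its analysis uses monotonicity between different times, as in the multiplier method of Zames and Falb [17]. The lower bound uses a resisting oracle [18] and local smoothing [19].

Section 2 defines the problem class and treats scalar gains. Sections 3 and 4 prove FT and PdT convergence. Section 5 proves the lower bound, Section 6 gives two applications, and Section 7 concludes.

## 2. Preliminaries

### 2.1. The class of residuals

**Definition 2.1.** *For $0<\zeta\le L$, the class $\mathcal C(L,\zeta)$ consists of the maps $\Pi:\mathbb R^k\to\mathbb R^k$ that have a zero $w^*$ and satisfy, for all $w,v$,*
$$\langle\Pi(w)-\Pi(v),w-v\rangle\ge0,\qquad\|\Pi(w)-\Pi(v)\|\le L\|w-v\|,$$
$$\langle\Pi(w),w-w^*\rangle\ge\zeta\|w-w^*\|^2.$$

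The zero is then unique. The next lemma shows that this class covers [6, Assumption 2.3].

**Lemma 2.1.** *Let $\Gamma$ be $L_\Gamma$-Lipschitz and $\zeta_\Gamma$-strongly monotone. Suppose that $\|\mathcal P_{\Phi(w)}(z)-\mathcal P_{\Phi(v)}(z)\|\le\mu\|w-v\|$ for all $w,v,z$, and that*
$$\theta:=\sqrt{L_\Gamma^2+\eta^2-2\eta\zeta_\Gamma}+\mu<\eta .$$
*Then $\Pi\in\mathcal C(\eta+\theta,\eta-\theta)$.*

*Proof.* We have $\Pi(w)-\eta w=(I-\mathcal P_{\Phi(w)})(\Gamma(w)-\eta w)$. The map $\Gamma-\eta I$ is $(\theta-\mu)$-Lipschitz, and $I-\mathcal P_\Omega$ is nonexpansive for each closed convex $\Omega$. Hence $\Pi-\eta I$ is $\theta$-Lipschitz. The contraction $I-\Pi/\eta$ provides a zero, and the three inequalities follow. □

### 2.2. Residual-driven models

Fix $k,L,\zeta$ and $R,D,U>0$. A model may depend on all of these. The following definition is deliberately broad, so that the lower bound covers differential inclusions, sampled algorithms and models with infinite memory.

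**Definition 2.2.** *An instance is a triple $(\Pi,w_0,\mathcal D)$, where $\Pi\in\mathcal C(L,\zeta)$, $\|w_0-w^*\|\le R$, and $\mathcal D$ is measurable in $t$, continuous in $w$, and bounded in norm by $D$.*

*A model with speed $U$ is a set $\mathcal B$ of input-output pairs $(y,u)$, defined on intervals $[0,T]$ or $[0,\infty)$, with $u$ measurable and $\|u\|\le U$. The set is closed under restriction to shorter initial intervals. A run is a solution $(w,u)$ of (1.3) with $w(0)=w_0$ and $(\Pi\circ w,u)\in\mathcal B$. We require that every instance have a run, and that every run extend to $[0,\infty)$.*

*The settling time $\mathcal T(\mathcal B)$ is the infimum of those $T$ for which every run of every instance satisfies $w(t)=w^*$ for $t\ge T$.*

**Proposition 2.1.**

*(1) If $D\ge U$, every model has infinite settling time.*

*(2) If $k\ge2$ and $D\ge U/\kappa$, every model in which $u(t)$ is a scalar multiple of $y(t)$ has infinite settling time.*

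*(3) If $D<U/\kappa$, the law $u=-Uy/\|y\|$, with any $\|u\|\le U$ allowed at $y=0$, has settling time at most $R/(U/\kappa-D)$.*

*Proof.* (1) Take a unit vector $b$, $w_0=w^*+Rb$ and $\mathcal D=Db$. Then $\langle w-w^*,b\rangle$ never decreases.

(2) Let $P$ be the projection onto the first two coordinates. Take
$$\Pi(w)=\zeta w+\sqrt{L^2-\zeta^2}\,(-w_2,w_1,0,\dots,0),\qquad\mathcal D(w)=\frac{D\,Pw}{\max\{\|Pw\|,R/2\}},$$
and $w_0=(R,0,\dots,0)$. If $u$ is parallel to $y$, then $|\langle u,Pw\rangle|\le U\|Pw\|/\kappa$. Hence $\|Pw\|$ never decreases.

(3) Away from $w^*$, the derivative of $\|w-w^*\|$ is at most $D-U/\kappa$. □

The FT and PdT models of [6] have the form in part (2). Under a speed limit, no choice of their coefficients can improve the threshold $U/\kappa$. Table 1 summarizes the comparison.

**Table 1.** Robustness guarantees. In the last two rows $q=D/U$ is fixed.

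| Model | Speed limit | Disturbances rejected | Settling time |
|---|---|---|---|
| [6, Section 5] | none | vanishing at $w^*$ | predefined |
| Scalar gain, $k\ge2$ | $U$ | $D<U/\kappa$, sharp | $\le R/(U/\kappa-D)$ for the unit-vector law |
| Model (3.4)–(3.5) | $U$ | $D<U$ | $\le\kappa^{\vartheta(q)+o(1)}R/U$ |
| Any model, large $k$ | $U$ | only $D<U$ | $\ge\kappa^{\vartheta(q)-o(1)}R/U$ |

## 3. FT stability analysis under nonvanishing disturbances

The design is motivated by the law $\lambda u=-(y'+y)$, with a decreasing coefficient $\lambda$. This law is implicit, because $y'$ depends on $u$ and on the disturbance. We make it explicit with a filter that strongly attenuates high frequencies while keeping the phase small at every frequency.

Fix $0<q<p<1$ and $0<\gamma\le1/12$, and set
$$a=\frac1{\sqrt{1-p^2}},\qquad J=\left\lceil\frac{\log(\kappa/\gamma^2)}{\log(1+\gamma)}\right\rceil,\qquad\alpha_0=(1+\gamma)^{-J},\qquad\nu_j=\frac{4^ja}{\gamma\alpha_0},\qquad\lambda_\infty=\gamma\zeta.\tag{3.1}$$
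In particular, $\alpha_0L\le\gamma\lambda_\infty$. Define $\alpha_1,\dots,\alpha_J$ by the partial fraction expansion
$$F(s)=\prod_{j=1}^J\frac{1+s/((1+\gamma)\nu_j)}{1+s/\nu_j}=\alpha_0+\sum_{j=1}^J\frac{\alpha_j\nu_j}{s+\nu_j}.\tag{3.2}$$
Explicitly,
$$\alpha_j=\frac\gamma{1+\gamma}\prod_{i\ne j}\frac{1-\nu_j/((1+\gamma)\nu_i)}{1-\nu_j/\nu_i}.$$
Each numerator has the sign of its denominator, so $\alpha_j>0$. Also $\sum_{j=0}^J\alpha_j=F(0)=1$. The associated causal operators are
$$(\mathcal L_jf)(\tau)=\int_0^\infty\nu_je^{-\nu_j\sigma}f(\tau-\sigma)\,d\sigma,\qquad\mathcal F=\alpha_0I+\sum_{j=1}^J\alpha_j\mathcal L_j.\tag{3.3}$$

### 3.1. Three inequalities

The first lemma says that $\mathcal F$ is almost symmetric, also on a half-line and with weights.

**Lemma 3.1.** *Let $|\cdot|_2$ denote the norm of $L^2((-\infty,T);\mathbb R^k)$. Let $W_1,W_2$ be positive functions whose logarithms are $a$-Lipschitz, and suppose that $W_1g,W_2h\in L^2$. Then $|W_2\mathcal L_jh|_2\le2|W_2h|_2$, and*
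$$\int_{-\infty}^TW_1W_2\big(\langle g,\mathcal Fh\rangle-\langle\mathcal Fg,h\rangle\big)\,d\tau\le16\gamma\,|W_1\mathcal Fg|_2\,|W_2h|_2 .$$

*Proof.* At $s=i\omega$ with $\omega\ne0$, put $\omega_j=|\omega|/\nu_j$. The argument of the $j$th factor in (3.2) has absolute value
$$\arctan\frac{\gamma\omega_j}{1+\gamma+\omega_j^2}\le\gamma\min\{\omega_j,1/\omega_j\}.$$
Summing two geometric series gives $|\arg F(i\omega)|\le3\gamma$. Thus $|F-\overline F|\le6\gamma|F|$ on the imaginary axis. Also $\operatorname{Re}F\ge\alpha_0$ there.

Extend $f\in L^2(-\infty,T)$ by zero. By Plancherel's theorem,
$$\|\mathcal Ff-\mathcal F^*f\|_{L^2(\mathbb R)}\le6\gamma\|\mathcal Ff\|_{L^2(\mathbb R)},\qquad\int_{-\infty}^T\langle\mathcal Ff,f\rangle\ge\alpha_0|f|_2^2 .$$
The function $\mathcal F^*f$ vanishes after $T$. Hence $\|\mathcal Ff\|_{L^2(\mathbb R)}\le|\mathcal Ff|_2+6\gamma\|\mathcal Ff\|_{L^2(\mathbb R)}$. Since $6\gamma\le1/2$, we obtain
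$$|\mathcal Ff-\mathcal F^*f|_2\le12\gamma|\mathcal Ff|_2,\qquad\alpha_0|f|_2\le|\mathcal Ff|_2 .$$

For $W\in\{W_1,W_2\}$ we have $|W(\tau)/W(\tau-\sigma)-1|\le e^{a\sigma}-1$. Young's convolution inequality therefore gives
$$|W\mathcal L_jf-\mathcal L_j(Wf)|_2\le\frac a{\nu_j-a}|Wf|_2\le\gamma\alpha_0|Wf|_2 .$$
This proves the first claim, and the same estimate holds for $\mathcal F$.

Put $f_1=W_1g$ and $f_2=W_2h$. Replacing $W_1\mathcal Fg$ by $\mathcal Ff_1$ and $W_2\mathcal Fh$ by $\mathcal Ff_2$ changes the integral in the statement by at most $2\gamma\alpha_0|f_1|_2|f_2|_2$. That integral is therefore at most $14\gamma|\mathcal Ff_1|_2|f_2|_2$. Finally, $(1-\gamma)|\mathcal Ff_1|_2\le|W_1\mathcal Fg|_2$ and $14/(1-\gamma)\le16$. □

The second lemma is where monotonicity enters.

**Lemma 3.2.** *Let $\Pi\in\mathcal C(L,\zeta)$, and let $x:(-\infty,T]\to\mathbb R^k$ be Lipschitz and constant for $\tau\le0$. Put*
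$$y=\Pi(w^*+x),\qquad g=y'+y,\qquad h=x'+x,\qquad G=\langle y,x\rangle .$$
*Then*
$$\int_{-\infty}^Te^\tau\big(\langle\mathcal Fg,h\rangle+\langle g,\mathcal Fh\rangle\big)\,d\tau\ge e^TG(T).$$

*Proof.* As $\mathcal F$ is a convex combination of $I$ and the $\mathcal L_j$, it suffices to treat each of them. Monotonicity gives $G\ge0$ and $\langle y',x'\rangle\ge0$ almost everywhere. Hence $\langle g,h\rangle\ge G'+G$, which settles the case of $I$.

Fix $j$, write $\nu=\nu_j>1$, and denote $\mathcal L_jf$ by $\bar f$, so that $\bar f'=\nu(f-\bar f)$. Define
$$S=G+\bar G-\langle y,\bar x\rangle-\langle\bar y,x\rangle .$$
This is an average over $\sigma\ge0$ of $\langle y(\tau)-y(\tau-\sigma),x(\tau)-x(\tau-\sigma)\rangle$, so $S\ge0$. Direct calculation gives
$$\langle y-\bar y,x\rangle+\langle y,x-\bar x\rangle=S+G-\bar G,\qquad\langle y-\bar y,x'\rangle+\langle y',x-\bar x\rangle=S'+\nu S .$$
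Moreover, $\bar g=y+(\nu-1)(y-\bar y)$ and $\bar h=x+(\nu-1)(x-\bar x)$. With $\Psi=G+\bar G+(\nu-1)S$, it follows that
$$\begin{aligned}\langle\bar g,h\rangle+\langle g,\bar h\rangle&=G'+2G+(\nu-1)(S'+\nu S+S+G-\bar G)\\&=\Psi'+\Psi+\nu(\nu-1)S .\end{aligned}$$
Multiply by $e^\tau$, integrate, and use $\Psi\ge G$. □

The third lemma determines the exponent.

**Lemma 3.3.** *There are $m,C>0$, depending only on $p$ and $q$, such that for all $u,v,x\in\mathbb R^k$ and $r\ge0$ with $\|v-u\|\le q\|u\|+r$,*
$$\langle u,v+x\rangle\ge m\big(\|u\|^2+\|v\|^2+\|x\|^2\big)+\frac a2\big(2\langle x,v\rangle-(a-1)\|x\|^2\big)-Cr^2 .$$

*Proof.* Put $b=a-1$ and $\omega=abx-av+u$. Expanding and using $a^2(1-p^2)=1$, we find
$$\langle u,v+x\rangle-\frac a2\big(2\langle x,v\rangle-b\|x\|^2\big)=\frac a{2b}\big(p^2\|u\|^2-\|v-u\|^2\big)+\frac{\|\omega\|^2}{2ab}.$$
The hypothesis gives $p^2\|u\|^2-\|v-u\|^2\ge\frac12(p^2-q^2)\|u\|^2-Cr^2$. It also gives $\|v\|\le2\|u\|+r$. Together with $ab\|x\|\le\|\omega\|+a\|v\|+\|u\|$, this bounds $\|v\|^2+\|x\|^2$ by a constant multiple of $\|u\|^2+\|\omega\|^2+r^2$. □

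### 3.2. The model

The auxiliary states are $z_1,\dots,z_J\in\mathbb R^k$ and a time-varying coefficient $\lambda\in[\lambda_\infty,\lambda_\infty+L]$. Put
$$\Theta=\alpha_0y+\sum_{j=1}^J\alpha_j\big(z_j+\nu_j(y-z_j)\big),\qquad N=\|\Theta\|+\alpha_0\Big(\|y\|+\sum_{j=1}^J\alpha_j\|z_j\|\Big).\tag{3.4}$$
Where $N>0$, the model is
$$u=-\frac UN\,\Theta,\qquad\dot z_j=\frac{U\lambda}N\,\nu_j(y-z_j),\qquad\dot\lambda=-\frac{U\lambda}N\,a(\lambda-\lambda_\infty).\tag{3.5}$$
Its standard initialization is $z_j(0)=y(0)$ and $\lambda(0)=\lambda_\infty+L$. We allow any measurable, locally bounded speed $U=U(t)\ge D/q$.

We have $N=0$ exactly when $w=w^*$ and all $z_j=0$. At that point, as usual for sliding modes, $u$ may be any vector of norm at most $U$. A *solution* is a locally absolutely continuous triple $(w,z,\lambda)$ that satisfies (1.3) almost everywhere and (3.5) almost everywhere on $\{N>0\}$. The results below hold for every solution, so they do not depend on how $u$ is selected at $N=0$.

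Solutions exist and extend to $[0,\infty)$. Indeed, Carathéodory's theorem applies on $\{N>0\}$. There $\|\dot w\|$ and $\|\dot z_j\|$ are bounded by constant multiples of $U$, and $\lambda$ is monotone. If $N$ reaches zero, the constant continuation with $u=-\mathcal D(t,w^*)$ is a solution. For constant $U$, we thus have a model in the sense of Definition 2.2.

**Proposition 3.1.** *There are $\gamma_0,C>0$, depending only on $p$ and $q$, such that the following holds for $\gamma\le\gamma_0$. Let $\Pi\in\mathcal C(L,\zeta)$, and consider a solution with $N>0$ on $[t_0,t_1)$. With all states evaluated at $t_0$, put*
$$Z=\sum_{j=1}^J\alpha_j\nu_j\|z_j-y\|,\qquad E^2=\lambda\|w-w^*\|^2+\frac{\|y\|^2}\lambda+\frac{Z^2}{\lambda_\infty}.$$
*Then*
$$\int_{t_0}^{t_1}U\,dt\le CE\sum_{n=0}^\infty\frac{e^{-(1-a^2\gamma)n/2}}{\sqrt{\lambda_\infty+(\lambda(t_0)-\lambda_\infty)e^{-an}}}.\tag{3.6}$$
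*In particular, there is $K_0$, depending only on $p,q,\gamma,L,\zeta$, such that*
$$\int_{t_0}^{t_1}U\,dt\le K_0N(t_0).\tag{3.7}$$

*Proof.* **Step 1: Change of time.** Let $\tau=\int_{t_0}^tU\lambda/N\,dt$. This change is locally bi-Lipschitz from $[t_0,t_1)$ onto an interval $[0,\tau_*)$. Regard all states as functions of $\tau$, and put $x=w-w^*$ and $v=x'$. Since $D\le qU$,
$$\Big\|v+\frac\Theta\lambda\Big\|\le q\frac N\lambda,\qquad z_j'=\nu_j(y-z_j),\qquad\lambda'=-a(\lambda-\lambda_\infty),\qquad U\,dt=\frac N\lambda\,d\tau.\tag{3.8}$$
Extend $x,y,\lambda$ by constants to $\tau<0$. Define $g,h,G$ as in Lemma 3.2, and put $\tilde u=-\mathcal Fg/\lambda$. For $0\le T<\tau_*$, write
$$(f_1,f_2)_T=\int_{-\infty}^Te^\tau\lambda\,\langle f_1,f_2\rangle\,d\tau,\qquad\|f\|_T^2=(f,f)_T,$$
and let $\Xi(T)=\|\tilde u\|_T^2+\|v\|_T^2+\|x\|_T^2$, which is finite.

**Step 2: Comparison with $\tilde u$.** For $\tau>0$ we have
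$$z_j=\mathcal L_jy+e^{-\nu_j\tau}(z_j(0)-y(0)),\qquad\mathcal L_jg=\mathcal L_jy+\nu_j(y-\mathcal L_jy).$$
Since $\|y'\|\le L\|v\|$, it follows that $\|\Theta-\mathcal Fg\|\le\alpha_0L\|v\|+Ze^{-\tau}$. For $\tau>0$, define
$$r=\frac2\lambda\Big(\alpha_0L\|v\|+\alpha_0\|y\|+\alpha_0\sum_{j=1}^J\alpha_j\|\mathcal L_jy\|+2Ze^{-\tau}\Big).$$
Then $\|\Theta/\lambda+\tilde u\|\le r/2$ and
$$N/\lambda\le\|\tilde u\|+r/2\qquad(\tau>0).\tag{3.9}$$
For $\tau<0$, put $r=\|\tilde u\|=\|y(0)\|/\lambda(0)$. By (3.8), the inequality $\|v-\tilde u\|\le q\|\tilde u\|+r$ holds for almost every $\tau<\tau_*$. Using $\alpha_0L\le\gamma\lambda$, $\|y\|\le L\|x\|$ and the first claim of Lemma 3.1, we obtain
$$\|r\|_T\le2\gamma\|v\|_T+6\gamma\|x\|_T+5E.\tag{3.10}$$

**Step 3: Energy estimate.** The weights $W_1=(e^\tau/\lambda)^{1/2}$ and $W_2=(e^\tau\lambda)^{1/2}$ have $a$-Lipschitz logarithms, because $|\lambda'|\le a\lambda$ and $a>1$. Lemmas 3.1 and 3.2 give
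$$e^TG(T)\le-2(\tilde u,v+x)_T+16\gamma\,\Xi(T).\tag{3.11}$$
The function $(e^\tau\lambda)'+(a-1)e^\tau\lambda$ equals $a\lambda_\infty e^\tau$ for $\tau>0$ and $a\lambda(0)e^\tau$ for $\tau<0$. Integrating by parts and using $\lambda_\infty\|x\|^2\le\gamma G$, we get
$$2(x,v)_T-(a-1)\|x\|_T^2\ge-aE^2-a\gamma\int_0^Te^\tau G\,d\tau.\tag{3.12}$$
Apply Lemma 3.3 to $(\tilde u,v,x,r)$ and integrate against $e^\tau\lambda$. With (3.10)–(3.12), this yields
$$e^TG(T)+(2m-16\gamma-C\gamma^2)\,\Xi(T)\le CE^2+a^2\gamma\int_0^Te^\tau G\,d\tau .$$
Choose $\gamma_0$ so that the coefficient of $\Xi$ is at least $m$ and $a^2\gamma_0\le1/2$. Grönwall's inequality gives
$$\Xi(T)\le CE^2e^{a^2\gamma T}.$$

**Step 4: Total travel.** By (3.9) and (3.10),
$$\int_0^Te^\tau\lambda\,(N/\lambda)^2\,d\tau\le CE^2e^{a^2\gamma T}.$$
Here $\lambda(\tau)=\lambda_\infty+(\lambda(0)-\lambda_\infty)e^{-a\tau}$. Apply the Cauchy–Schwarz inequality on each set $[n,n+1]\cap[0,\tau_*)$ and sum over $n$. By the last relation in (3.8), this proves (3.6).

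The series in (3.6) is at most $C/\sqrt{\lambda_\infty}$. At $t_0$ we have $\zeta\|x\|\le\|y\|\le N/\alpha_0$ and $Z\le\nu_JN/\alpha_0$. This gives (3.7). □

### 3.3. FT convergence

**Theorem 3.1.** *Let $0<q<1$ and $\varepsilon>0$. There are $p,\gamma,K$, depending only on $q$ and $\varepsilon$, with the following property. Let $\Pi\in\mathcal C(L,\zeta)$ in any dimension, let $\|\mathcal D\|\le D$, and let $U(t)\ge D/q$. Then every solution of (1.3), (3.5) with the standard initialization satisfies $w(t)=w^*$ whenever*
$$\int_0^tU(s)\,ds\ge K\kappa^{\vartheta(q)+\varepsilon}\|w_0-w^*\|.$$
*For constant $U$, the settling time is therefore at most $K\kappa^{\vartheta(q)+\varepsilon}R/U$.*

*Proof.* Choose $p>q$, and then $\gamma\le\gamma_0$, so that $\vartheta(p)+a\gamma/2\le\vartheta(q)+\varepsilon$.

First, a solution cannot leave $\{N=0\}$. Otherwise there are $t_1<t_2$ with $N(t_1)=0$ and $N>0$ on $(t_1,t_2]$. By (3.7), $\int_t^{t_2}U\le K_0N(t)\to0$ as $t\downarrow t_1$. This contradicts $U\ge D/q>0$.

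If $N(0)=0$, we are done. Otherwise let $[0,t_*)$ be the maximal interval on which $N>0$. The standard initialization gives $Z=0$ and $E^2\le3L\|w_0-w^*\|^2$. By (3.6), with constants depending only on $q$ and $\varepsilon$,
$$\int_0^{t_*}U\,dt\le C\|w_0-w^*\|\sum_{n\ge0}e^{-(1-a^2\gamma)n/2}\min\{e^{an/2},\sqrt\kappa\}.$$
The terms increase geometrically up to $n=(\log\kappa)/a$ and decrease geometrically afterwards. The sum is thus at most
$$C\kappa^{\frac12-\frac{1-a^2\gamma}{2a}}=C\kappa^{\vartheta(p)+a\gamma/2}.$$
Hence $t_*$ is finite, $N(t_*)=0$, and the claimed bound holds. □

**Remark 3.1.** The speed limit applies to $u$. The filter rates $\nu_j$ are polynomial in $\kappa$, with a degree that depends on $q$ and $\varepsilon$. The theorem concerns exact continuous-time measurements and makes no claim about a forward Euler discretization.

## 4. PdT stability analysis

By Theorem 3.1, a deadline $\mathcal T_p$ is met from distance $R$ at the constant speed
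$$U=\max\{D/q,\ K\kappa^{\vartheta(q)+\varepsilon}R/\mathcal T_p\}.$$
To meet it from every initial state, the speed must be unbounded. Let $\phi$ be a positive continuous function, let $\beta>1$, and take
$$U=\frac Dq+\frac{\mathcal G_p}{\mathcal T_p}\,\phi(t)\,(1+N^\beta),\qquad\mathcal G_p=\frac\beta{\beta-1}\cdot\frac{K_0\mathcal T_p}{\int_0^{\mathcal T_p}\phi(t)\,dt}.\tag{4.1}$$

**Theorem 4.1.** *Let $\Pi\in\mathcal C(L,\zeta)$, $\|\mathcal D\|\le D$ and $\gamma\le\gamma_0$. For the model (3.5) with speed (4.1), every solution, from any initial state, extends to $[0,\infty)$ and satisfies $w(t)=w^*$ for $t\ge\mathcal T_p$. The point $(w,z)=(w^*,0)$ is Lyapunov stable, uniformly in $\lambda(0)$ and $\mathcal D$.*

*Proof.* Along a solution, $U$ is a locally bounded function of time, so (3.7) applies. As in Theorem 3.1, the set $\{N=0\}$ cannot be left. Since $\|\dot w\|$ and $\|\dot z_j\|$ are bounded by constant multiples of $U$, the total variation of $(w,z)$ is at most a constant multiple of $N(0)$. This excludes blow-up and proves stability.

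By (3.7), $N$ has a first zero $t_*$. Put $B(t)=\int_t^{t_*}U$. Then $B\le K_0N$, so
$$-\dot B\ge\frac{\mathcal G_p}{\mathcal T_p}\phi(t)\big(1+(B/K_0)^\beta\big)\qquad(t<t_*).$$
Separating variables gives
$$\frac{\mathcal G_p}{\mathcal T_p}\int_0^{t_*}\phi\,dt\le K_0\int_0^\infty\frac{db}{1+b^\beta}<\frac{K_0\beta}{\beta-1}.$$
By the choice of $\mathcal G_p$, we conclude that $t_*<\mathcal T_p$. □

## 5. Optimality of the settling-time exponent

The lower bound reveals the error one coordinate at a time. While the model corrects the visible part, the disturbance slows it down and enlarges the part that is still invisible.

**Theorem 5.1.** *Let $0<q<1$ and $\varepsilon>0$. There are $K_1,K_2>0$, depending only on $q$ and $\varepsilon$, such that if $D=qU$ and $k\ge K_1\sqrt\kappa$, then every model $\mathcal B$ with speed $U$ satisfies*
$$\mathcal T(\mathcal B)\ge K_2\,\kappa^{\vartheta(q)-\varepsilon}\,\frac RU .$$
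*This remains true when the instances are restricted to $\Phi\equiv\{0\}$, with $\Gamma=\Pi\in\mathcal C(L,\zeta)$ the gradient of a convex function.*

*Proof.* **Step 1: Constants.** We may assume $\varepsilon<\vartheta(q)$. Put $c=\sqrt{1-q^2}$ and $H=(1+c)/q$. For small $\psi,\delta>0$, define
$$\sigma=\sqrt{1+H^2\sin^2\psi},\qquad s=\frac{cH\cos\psi+q\sigma}{cH+q},\qquad\bar\sigma=\sigma\,\frac{1+2\delta}{1-\delta}.\tag{5.1}$$
Expansion to second order in $\psi$ gives
$$\lim_{\psi\to0}\frac{\log s}{\log\sigma}=\frac{qH-c}{H(cH+q)}=\frac{1-c}{1+c}.$$
Hence $\log s/\log(s\sigma)\to(1-c)/2=\vartheta(q)$. Fix $\psi$, and then $\delta\le1/2$, so that
$$1<s<\sigma,\qquad\log s\ge(\vartheta(q)-\varepsilon)\log(s\bar\sigma).$$

Rescaling time, state and residual maps models to models and preserves $q$ and $\kappa$. We may therefore assume $U=1$, $R=\sqrt{1+H^2}$ and $L=1/\delta$. Put
$$T_j=(\sigma-s)s^{j-1}/c^2,$$
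and fix $M\ge1$ with $R+2T_j+1\le Ms^j$ for all $j\ge1$. Let $n$ be the largest integer with $4M^2(s\bar\sigma)^n\le\delta\kappa$.

If $n<1$, then $\kappa$ is bounded in terms of $q$ and $\varepsilon$, and the trivial bound $\mathcal T(\mathcal B)\ge R/U$ suffices. Assume $n\ge1$. Then $T_n$ is at least a constant multiple of $\kappa^{\vartheta(q)-\varepsilon}$. Both $T_n$ and $n$ are at most constant multiples of $\sqrt\kappa$. It is enough to construct a run with $w(T_n)\ne w^*$.

**Step 2: The operators.** We shall choose orthonormal vectors $b_0,b_1,\dots$ successively, with $b_0$ arbitrary. Let $P_j$ be the projection onto the span of $b_0,\dots,b_j$. Put $\mu_0=(s\bar\sigma)^{-n}/(2M^2)$ and
$$\varphi_j(w)=\max_{0\le i\le j}\bar\sigma^{-i}\|P_iw\|,\qquad f_j(w)=\max\{\varphi_j(w),\mu_0\|w\|^2\}.$$
For a finite convex function $f$, consider its Moreau envelope
$$\hat f(w)=\min_v\Big\{f(v)+\frac{\|w-v\|^2}{2\delta}\Big\}.$$
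It is convex and differentiable. Its gradient is $(1/\delta)$-Lipschitz and equals $(w-v)/\delta$, where $v$ is the unique minimizer [20, Chapter 12].

Let $\Pi_j=\nabla\hat f_j$. The function $\hat f_j$ attains its minimum value $0$ at the origin, so convexity gives
$$\langle\Pi_j(w),w\rangle\ge\hat f_j(w)\ge\frac{\mu_0}{1+2\mu_0\delta}\|w\|^2\ge\frac{\mu_0}2\|w\|^2\ge\frac{\|w\|^2}{\delta\kappa}.$$
Thus $\Pi_j\in\mathcal C(L,\zeta)$, with $w^*=0$.

Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. Define the unit vectors
$$\mathbf h_j=\sin\psi\sum_{i>j}(\cos\psi)^{i-j-1}\mathbf e_i ,$$
which satisfy $\mathbf h_{j-1}=\sin\psi\,\mathbf e_j+\cos\psi\,\mathbf h_j$. Let $B_j:\ell^2\to\mathbb R^k$ send $\mathbf e_i$ to $b_i$ for $i\le j$, and to $0$ for $i>j$.

We construct a pair $(y,u)\in\mathcal B$ and a curve $\xi$ in $\ell^2$ with $\xi(0)=\mathbf e_0+H\mathbf h_0$ and $\|\dot\xi\|\le q$. Write
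$$X(t)=\int_0^tu,\qquad w^j(t)=X(t)+B_j\xi(t),$$
and let $\xi_{>j}$ be the part of $\xi$ in the coordinates after $j$. Note that $P_lw^j=P_lw^l$ for $l\le j$.

**Step 3: The stages.** Stage $j\ge1$ starts at a time $t_{j-1}<T_n$ at which
$$\|P_{j-1}w^{j-1}(t_{j-1})\|=s^{j-1},\qquad\xi_{>j-1}(t_{j-1})=Hs^{j-1}\mathbf h_{j-1}.\tag{5.2}$$
This holds for $j=1$ with $t_0=0$.

Choose a unit vector $b_j$ orthogonal to $b_0,\dots,b_{j-1}$, to $X(t_{j-1})$, and to all $X(i\delta)$ with $i$ an integer and $0\le i\delta\le t_{j-1}$. These are at most $n+2+T_n/\delta$ conditions, so the choice is possible when $K_1$ is large enough. By (5.2),
$$\|P_jw^j(t_{j-1})\|=\sigma s^{j-1}.$$

Consider the instance with residual $\Pi_j$, initial point $B_j\xi(0)$, and disturbance
$$\mathcal D(t,w)=\begin{cases}B_j\dot\xi(t),&t<t_{j-1},\\[2pt]q^2P_jw/\max\{\|P_jw\|,1\},&t_{j-1}\le t\le t_{j-1}+T_j,\\[2pt]0,&t>t_{j-1}+T_j.\end{cases}$$
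For $j=1$, take any run of this instance on $[0,\infty)$. For $j>1$, Step 4 shows that $\Pi_j(w^j(t))=y(t)$ on $[0,t_{j-1}]$. Thus $(w^j,u)$ is a run of this instance on that interval, and we extend it to $[0,\infty)$.

Extend $\xi$ by
$$\dot\xi=\frac{q^2B_j^*w^j}{\max\{\|P_jw^j\|,1\}}+qc\,\mathbf h_j\quad\text{on }[t_{j-1},t_{j-1}+T_j],$$
and by $\dot\xi=0$ afterwards. The two terms are orthogonal, so $\|\dot\xi\|^2\le q^4+q^2c^2=q^2$. Since $B_j\mathbf h_j=0$ and $B_jB_j^*=P_j$, the relation $w^j=X+B_j\xi$ persists.

On $[t_{j-1},t_{j-1}+T_j]$, the derivative of $\|P_jw^j\|$ is at least $-1+q^2=-c^2$ as long as this norm is at least $1$. Since $\sigma s^{j-1}-c^2T_j=s^j>1$, the norm is at least $s^j$ throughout that interval.

Let $t_j\le\infty$ be the first time in $[t_{j-1}+T_j,\infty)$ at which $\|P_jw^j\|=s^j$. By (5.1),
$$Hs^{j-1}\cos\psi+qcT_j=Hs^j .$$
Consequently, for $t_{j-1}\le t\le t_j$,
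$$\|P_jw^j(t)\|\ge s^j,\qquad\xi_{>j}(t)=\chi(t)\mathbf h_j,\qquad0\le\chi(t)\le Hs^j,\tag{5.3}$$
and $\chi=Hs^j$ from time $t_{j-1}+T_j$ onwards.

If $t_j\ge T_n$, then $w^j(T_n)\ne0$, as required. This happens at the latest when $j=n$. Otherwise (5.2) holds at $t_j$ with $j+1$ in place of $j$. We discard everything after $t_j$ and start the next stage.

**Step 4: Earlier observations are unchanged.** Let $t\in[t_{l-1},t_l]$ belong to a completed stage $l$, so that $t<T_n$. We claim that, for every $j\ge l$ for which $b_j$ has been chosen,
$$\Pi_j(w^j(t))=\nabla\hat\varphi_l(w^l(t)).\tag{5.4}$$
The right side is independent of $j$, and $y(t)=\Pi_l(w^l(t))$. Hence (5.4) gives the identity used in Step 3.

Let $v$ be the minimizer defining $\hat\varphi_l(w^j(t))$. Since $\varphi_l$ is $1$-Lipschitz, $\|v-w^j(t)\|\le\delta$. Put $\varrho=\|P_lw^l(t)\|\ge s^l\ge1$. Then
$$\varphi_l(v)\ge\bar\sigma^{-l}\varrho(1-\delta).\tag{5.5}$$

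Let $l<i\le j$. The vectors $b_{l+1},\dots,b_i$ are orthogonal to $X(\delta\lfloor t/\delta\rfloor)$, so $\|(P_i-P_l)X(t)\|\le\delta$. By (5.3), coordinates $l+1,\dots,i$ of $\xi(t)$ have total squared norm at most
$$(i-l)H^2s^{2l}\sin^2\psi\le(i-l)(\sigma^2-1)\varrho^2 .$$
Bernoulli's inequality now gives
$$\|P_iv\|\le\varrho\sqrt{1+(i-l)(\sigma^2-1)}+2\delta\le\sigma^{i-l}\varrho(1+2\delta).$$
By the definition of $\bar\sigma$ and (5.5), we obtain $\bar\sigma^{-i}\|P_iv\|\le\varphi_l(v)$.

Furthermore, $\|v\|\le R+2T_n+1\le Ms^n$, so
$$\mu_0\|v\|^2\le\tfrac12(s/\bar\sigma)^n\le\tfrac12(s/\bar\sigma)^l\le\varphi_l(v).$$
Hence $f_j(v)=\varphi_l(v)$. Since $f_j\ge\varphi_l$ everywhere, $v$ is also the minimizer defining $\hat f_j(w^j(t))$. Therefore $\Pi_j(w^j(t))=\nabla\hat\varphi_l(w^j(t))$.

Finally, $\hat\varphi_l(w)$ depends only on $P_lw$, and $P_lw^j=P_lw^l$. This proves (5.4) and the theorem. □

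Theorems 3.1 and 5.1 together give the exact exponent.

**Corollary 5.1.** *Fix $q=D/U\in(0,1)$. Let $\mathcal T^*=\sup_k\inf_{\mathcal B}\mathcal T(\mathcal B)$ be the best settling time that can be guaranteed on $\mathcal C(L,\zeta)$ in all dimensions. Then*
$$\lim_{\kappa\to\infty}\frac{\log(U\mathcal T^*/R)}{\log\kappa}=\frac{1-\sqrt{1-q^2}}2 .$$

**Remark 5.1.** The operators in Theorem 5.1 are monotone and strongly monotone at the solution, but they need not be globally strongly monotone. On the smaller class in Lemma 2.1, the upper bound holds and the threshold $D<U$ remains sharp. We do not know whether the exponent can be lowered there.

## 6. Application to tracking and sliding mode control

Consider first an undisturbed solver $\dot w=u$ that knows its own position. It observes $y=\Pi(w-\xi(t))$, where the drift $\xi$ is unknown and $\xi(0)=0$. The solution at time $t$ is $w^*+\xi(t)$.

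**Corollary 6.1.** *Let $\Pi\in\mathcal C(L,\zeta)$, and let $\xi$ be $qU$-Lipschitz with $0<q<1$. The model of Theorem 3.1 with constant speed $U$ satisfies $w(t)=w^*+\xi(t)$ for all*
$$t\ge K\kappa^{\vartheta(q)+\varepsilon}\|w_0-w^*\|/U .$$

*Proof.* The function $w-\xi$ satisfies (1.3) with $\mathcal D=-\dot\xi$. □

Thus any speed advantage suffices for exact tracking, however ill-conditioned the operator is. The second application is linear.

**Corollary 6.2.** *Consider $\dot y=A(u+d(t))$, where the constant matrix $A$ is unknown, $\|A\|\le L$ and $A+A^{\mathsf T}\succeq2\zeta I$. Let $d$ be measurable with $\|d\|\le qU$, where $0<q<1$. The controller (3.5), with the parameters and initialization of Theorem 3.1, satisfies $\|u\|\le U$ and gives $y(t)=0$ for all*
$$t\ge K\kappa^{\vartheta(q)+\varepsilon}\|A^{-1}y(0)\|/U .$$

*Proof.* Apply Theorem 3.1 to $w=A^{-1}y$ and $\Pi(w)=Aw$. □

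By the linear example in Proposition 2.1, the unit-vector law cannot guarantee convergence on this class when $k\ge2$ and $q\ge1/\kappa$.

## 7. Conclusions

For IQVI problems with residual in $\mathcal C(L,\zeta)$, a speed-limited model can reject persistent disturbances exactly if and only if it is faster than they are. Scalar gains miss this threshold by a factor $\kappa$, and logarithmically many filter states recover it. For a fixed speed ratio $q\in(0,1)$, the best dimension-free settling time is $\kappa^{(1-\sqrt{1-q^2})/2+o(1)}R/U$. The same model gives global PdT convergence when its speed may depend on the state.

Three questions remain open: the optimal settling time in fixed dimension, the exponent under global strong monotonicity, and the effect of sampled or noisy measurements.
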